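# Perfect Selective Classification in High Dimension: Beyond the Version Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistent selective strategy (CSS) labels a point only when all hypotheses consistent with the sample agree on it. No strategy whose risk is zero with certainty covers more. We ask whether CSS remains optimal when zero risk is required only with probability $1-\delta$, still for every distribution and every target. We answer this for homogeneous linear classifiers, measuring coverage on Gaussian data in growing dimension $d$. With $\alpha d^{3/2}$ examples, the coverage of CSS converges to $\Pr\{|N|>\pi/(\sqrt3\,\alpha)\}$, where $N$ is standard normal. This curve is optimal when $\delta=e^{-\omega(d)}$. It is not optimal when $\delta=e^{-c_0d}$ for a small constant $c_0$: a distribution-free test refutes hypotheses that fit every example, and thereby saves a constant fraction of the sample.

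**Keywords:** selective classification, perfect learning, version space, linear classifiers, high-dimensional asymptotics

## 1. Introduction

In a noise-free problem, a classifier that may reject points can avoid errors altogether. El-Yaniv and Wiener (2010) called this *perfect learning*, and proved that CSS has the largest coverage among strategies whose risk is zero with certainty. Their argument takes any consistent hypothesis as the target and concentrates the distribution on the observed sample. A sample of $m$ distinct points then recurs with probability roughly $e^{-m}$. So the argument does not constrain a learner who tolerates a tiny probability of failure.

Can such a learner do better than CSS? With no noise and no assumption on the distribution, a misclassified example may seem to be the only possible evidence against a hypothesis. But the independence of the examples is also evidence.

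Consider the class consisting of the constant $+1$ and all hypotheses with at most $k$ positive points. After $m\le k$ distinct positive examples, CSS accepts no new point. Yet if the target had at most $k$ positive points, $m$ positive examples without a repetition would have probability at most $e^{-m(m-1)/2k}$ under any distribution. About $\sqrt{2k\ln(1/\delta)}$ examples therefore justify accepting everything.

This example depends on repeated points. We show that a similar effect occurs for linear classifiers and Gaussian data. The consistent hypotheses responsible for the last rejections of CSS are so closely adapted to the sample that, seen from their decision boundaries, the examples do not look independent. The effect changes the sample size by a constant factor, so to exhibit it we first determine the limiting coverage of CSS exactly.

## 2. Preliminary Definitions

Let $\mathcal X=\mathbb R^{d+1}$. For $w$ in the unit sphere $\mathbb S^d$, let $f_w(x)=+1$ if $w\cdot x\ge0$, and $f_w(x)=-1$ otherwise. A sample $S_m=\{(x_i,y_i)\}_{i=1}^m$ consists of i.i.d. points from a distribution $P$, labeled by a target $f_{w^*}$. We write $z_i=y_ix_i$. The *version space* is the set of $w$ that label $S_m$ correctly.

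A *selective classifier* $(f,g)$ outputs $f(x)$ with probability $g(x)$ and rejects otherwise. Its *coverage* is $\Phi(f,g)=\mathbf E[g(X)]$. It has *zero risk* if $\mathbf E[g(X)\,\mathbb I(f(X)\ne f_{w^*}(X))]=0$. A *strategy* maps samples to selective classifiers, possibly at random.

**Definition 1 ($\delta$-perfect strategy)** *A strategy is $\delta$-perfect if, for every distribution and every target, its output has zero risk with probability at least $1-\delta$.*

**Definition 2 (CSS; El-Yaniv and Wiener, 2010)** *CSS accepts exactly the points on which the version space is unanimous, and gives them the unanimous label.*

Risk guarantees in this paper are distribution-free. Coverage is compared in the following setting.

**Definition 3 (Gaussian regime)** *In the Gaussian regime, $P$ is standard Gaussian, $d\to\infty$, and $m/d^{3/2}\to\alpha\in(0,\infty)$. With $N$ standard normal, put*
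$$\varepsilon=\frac{\pi d}{m},\qquad C(c)=\Pr\{|N|>\pi c/\alpha\}.$$

All asymptotic statements refer to this regime. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. Matrix norms are operator norms unless marked otherwise.

## 3. Contributions

Since $C(c)$ depends only on $c/\alpha$, a strategy with limiting coverage $C(c)$ needs a sample size proportional to $c$ to reach a given coverage. We obtain the following values of $c$.

| Strategy | Constant $c$ | Result |
|---|---|---|
| CSS | $1/\sqrt3$ | Theorem 6 |
| Best margin rule that is certain not to err | between $\sqrt{3/8}$ and $3/2$ | Theorem 8 |
| Best $\delta$-perfect strategy, $\delta=e^{-\omega(d)}$ | $1/\sqrt3$ | Theorem 9 |
| Best $\delta$-perfect strategy, $e^{-c_0d}\le\delta=o(1)$ | between $1/(\pi e)$ and $1/\sqrt3-\eta$ | Theorems 9 and 13 |

Here $c_0$ and $\eta$ are positive absolute constants. The lower bounds in the last two rows are for a uniformly random target.

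The main result is Theorem 13. It gives an $e^{-c_0d}$-perfect strategy that always accepts everything CSS accepts, and has strictly larger limiting coverage. By Theorem 9, the order $d$ in the exponent cannot be increased, and the saving in sample size cannot exceed a constant factor. The values of $c_0$ and $\eta$ supplied by our proof are small, and we have not optimized them.

## 4. The Coverage of CSS in High Dimension

Choose coordinates $x=(x_0,x')\in\mathbb R\times\mathbb R^d$ in which $w^*=(1,0)$, and write $z_i=(\varepsilon t_i,-\xi_i)$. The $\xi_i$ are the rows of a standard Gaussian $m\times d$ matrix $G$. Independently of $G$, the $t_i$ are i.i.d. on $(0,\infty)$ with density $\sqrt{2\pi}\,(d/m)e^{-\varepsilon^2t^2/2}$. For $u\in\mathbb R^d$ define
$$w(u)=\frac{(1,\varepsilon u)}{\sqrt{1+\varepsilon^2\|u\|^2}},\qquad s_i(u)=t_i-\xi_i\cdot u,\qquad K=\{u:\ s_i(u)\ge0\text{ for all }i\}.$$
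The polyhedron $K$ contains $0$ in its interior, and its law is rotation invariant. If $K$ is bounded, the closure of the version space is $w(K)$. Indeed, a consistent $w$ with $w_0\le0$ would give a recession direction of $K$.

For a nonempty bounded $M\subset\mathbb R^d$, let $H_M(v)=\sup_{u\in M}u\cdot v$. The classifiers in $w(M)$ disagree on $x$ if
$$-\varepsilon H_M(x')<x_0<\varepsilon H_M(-x'),\tag{1}$$
and agree if $x_0$ is outside the corresponding closed interval.

Let $h\in\mathbb R^m$ be standard Gaussian and independent of $t$. If $\int_0^\infty\mathbf E[|F(t,N)|+F(t,N)^2]\,dt<\infty$, then
$$\frac1d\sum_iF(t_i,h_i)\to\sqrt{2\pi}\int_0^\infty\mathbf EF(t,N)\,dt,\tag{2}$$
because the mean converges by dominated convergence and the variance is $O(1/d)$. In particular,
$$\frac{\|(rh-t)_+\|^2}{d}\to\frac23r^3,\qquad\frac1d\sum_i(h_i-t_i)_+\to\sqrt{\frac\pi8},\qquad\frac{|\{i:h_i>t_i\}|}{d}\to1.\tag{3}$$
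By monotonicity, the first limit is uniform over bounded $r\ge0$.

We use the following comparison theorem, always conditionally on $t$.

**Theorem 4 (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015)** *Let $G\in\mathbb R^{m\times d}$, $h\in\mathbb R^m$ and $q\in\mathbb R^d$ have independent standard normal entries. Let $U$ and $\Lambda$ be compact, and let $F$ be continuous on $U\times\Lambda$. Put*
$$X=\min_{u\in U}\max_{\lambda\in\Lambda}\{\lambda^TGu+F(u,\lambda)\},$$
$$Y=\min_{u\in U}\max_{\lambda\in\Lambda}\{\|u\|\,h\cdot\lambda+\|\lambda\|\,q\cdot u+F(u,\lambda)\}.$$
*(a) For every $c$, $\Pr(X<c)\le2\Pr(Y\le c)$.*

*(b) If $U$ and $\Lambda$ are convex and $F$ is convex-concave, then also $\Pr(X>c)\le2\Pr(Y\ge c)$.*

**Lemma 5 (version space geometry)** *Let $\mathcal T=\{(a,r):r\ge0,\ a^2\le r^2-\frac23r^3\}$.*

*(i) For every open $O\supset\mathcal T$, w.h.p. $(u_1,\|u\|)\in O$ for all $u\in K$. In particular, $\sup_K\|u\|\le3/2+o_P(1)$.*

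*(ii) $H_K(e_1)\to1/\sqrt3$.*

*(iii) For every $\zeta>0$ there is $\eta>0$, depending only on $\zeta$, such that w.h.p. the cap $\{u\in K:u_1\ge1/\sqrt3-\eta\}$ has diameter at most $\zeta$, and all its points have norm within $\zeta$ of $1$.*

**Proof** (i) We may assume $O\subset\{r<2\}$. Apply Theorem 4(a) with $F=-\lambda\cdot t$ and
$$U=\{u:\|u\|\le2,\ (u_1,\|u\|)\notin O\},\qquad\Lambda=\{\lambda\ge0:\|\lambda\|=1\}.$$
If $K$ meets $U$, then $X\le0$. The set $U$ avoids a fixed neighborhood of $0$, so w.h.p. we may take $\lambda$ proportional to $(\|u\|h-t)_+$ in $Y$. Writing $a=u_1$ and $r=\|u\|$, we get from (3)
$$Y/\sqrt d\ \ge\ \min_{u\in U}\left(\sqrt{2r^3/3}-\sqrt{r^2-a^2}\right)-o_P(1).$$
This minimum is a positive constant, by compactness in the $(a,r)$ plane. Hence w.h.p. $K$ misses $U$. Since $K$ is convex and contains $0$, while $U$ contains the sphere of radius $2$, the claim follows.

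(ii) The largest $a$ in $\mathcal T$ is $1/\sqrt3$, attained only at $r=1$. This gives the upper bound.

For the lower bound, fix $0<a<1/\sqrt3$. Apply Theorem 4(b) with the same $F$, with $U=\{u:u_1=a,\ \|u\|\le1\}$, and with $\Lambda$ the probability simplex. At the unit vector $u\in U$ minimizing $q\cdot u$, the objective of $Y$ is at most
$$\|\lambda\|\big(\|(h-t)_+\|+q\cdot u\big)=\|\lambda\|\sqrt d\left(\sqrt{2/3}-\sqrt{1-a^2}+o_P(1)\right).$$
Thus w.h.p. $Y<0$. Therefore w.h.p. $X\le0$, which says that $K$ meets $U$.

(iii) Fix $\beta>0$. By (i), for small $\eta$ all norms in the cap are w.h.p. within $\beta$ of $1$. The cap is convex, so any two of its points satisfy
$$\|u-v\|^2=2\|u\|^2+2\|v\|^2-4\|(u+v)/2\|^2\le16\beta.$$
Take $\beta$ small enough. ■

**Theorem 6 (coverage of CSS)** *The selection function of CSS differs from $\mathbb I\big(|w^*\cdot x|>\pi/(\sqrt3\alpha)\big)$ on a set of measure $o_P(1)$. In particular,*
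$$\Phi(f,g)\to C(1/\sqrt3).$$

**Proof** Let $x$ be an independent test point. By rotation invariance, each of $H_K(\pm x')/\|x'\|$ has the law of $H_K(e_1)$. Also $\varepsilon\|x'\|\to\pi/\alpha$. By Lemma 5, the endpoints in (1) with $M=K$ converge to $\pm\pi/(\sqrt3\alpha)$. The expected measure of the set where the two functions differ therefore tends to zero. ■

For example, 50% coverage takes about $2.7\,d^{3/2}$ examples, and 90% takes about $14.4\,d^{3/2}$.

## 5. Rejection by Margin

El-Yaniv and Wiener (2010) observed that CSS is not obtained by thresholding a confidence score. Theorem 6 shows that in high dimension it agrees with a margin threshold outside a set of vanishing measure. Nevertheless, a margin rule cannot match both its guarantee and its coverage.

**Definition 7 (certified margin rule)** *A margin rule with center $\hat w\in\mathbb S^d$ and angle $\theta<\pi/2$ outputs $f_{\hat w}(x)$ if $|\hat w\cdot x|>\|x\|\sin\theta$, and rejects otherwise. It is certified if it agrees with every member of the version space on every accepted point.*

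**Theorem 8 (the cost of thresholding)** *The largest coverage $\Phi_{\rm mar}$ of a certified margin rule satisfies*
$$C(3/2)-o_P(1)\le\Phi_{\rm mar}\le C(\sqrt{3/8})+o_P(1).$$

**Proof** A rule is certified exactly when the version space lies within angle $\theta$ of $\hat w$. Its coverage is $\Pr\{|N|>\sqrt d\sin\theta\}+o(1)$. On bounded sets, $u\mapsto w(u)$ multiplies distances by $(1+o(1))\varepsilon$. Hence the smallest certified angle is $(1+o_P(1))\varepsilon R$, where $R$ is the circumradius of $K$. Lemma 5(i) gives $R\le3/2+o_P(1)$.

Let $p$ be the circumcenter of $K$. Then $\|p\|\le R$ because $0\in K$, and $p_1\to0$ by rotation invariance. By Lemma 5, a maximizer $u^*$ of $u_1$ over $K$ has $u_1^*\to1/\sqrt3$ and $\|u^*\|\to1$. If $R\le\sqrt{2/3}$, it follows that
$$R^2\ge\|u^*-p\|^2\ge\tfrac13+\left(\sqrt{2/3}-R\right)^2-o_P(1).$$
In either case, $R\ge\sqrt{3/8}-o_P(1)$. ■

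## 6. Non-achievable Coverage

The next bounds use the risk guarantee only under the Gaussian distribution. They therefore apply even to a learner who knows $P$.

**Theorem 9 (non-achievable coverage)** *Let $w^*$ be uniform on $\mathbb S^d$, and let $(f,g)$ be the output of a $\delta$-perfect strategy.*

*(i) If $\ln(1/\delta)/d\to\infty$, then $\Phi(f,g)\le C(1/\sqrt3)+o_P(1)$.*

*(ii) If $\delta\to0$, then $\Phi(f,g)\le C(1/(\pi e))+o_P(1)$.*

**Proof** Let $\sigma$ be the uniform measure on the sphere and $V$ the closure of the version space. Let $W\subseteq V$ be the closed set of targets for which $(f,g)$ has zero risk. Given the sample and the output, $w^*$ is uniform on $V$. Hence
$$\mathbf E\big[\sigma(V\setminus W)/\sigma(V)\big]\le\delta.\tag{4}$$

Work on the event $K\subset\{\|u\|\le2\}$, and write $W=w(M)$ with $M\subseteq K$. Using a countable dense subset of $M$, we see that $g$ vanishes almost everywhere on the band (1). In the coordinate $u$, the measure $\sigma$ has density
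$$\varepsilon^d(1+\varepsilon^2\|u\|^2)^{-(d+1)/2}\big/\operatorname{area}(\mathbb S^d).\tag{5}$$
This varies by a bounded factor on $K$, since $\varepsilon^2d=O(1)$.

(i) Fix $0<\beta<1$. By (4) and Markov's inequality, w.h.p.
$$\operatorname{vol}(K\setminus M)\le O(\sqrt\delta)\operatorname{vol}(K)<\beta^d\operatorname{vol}(K).$$
So for every $u\in K$, the subset $(1-\beta)u+\beta K$ of $K$ meets $M$. Thus $H_M(v)\ge H_K(v)-4\beta\|v\|$ for all $v$. Conclude as in Theorem 6, and let $\beta\to0$.

(ii) The hyperplanes $x_i^\perp$ cut the sphere into at most $n=2(em/d)^d$ cells (Cover, 1965). The target lies in a cell of measure less than $1/(dn)$ with probability at most $1/d$. Together with (4), this gives $\sigma(W)\ge1/(2dn)$ w.h.p.

Let $\mathbb B^d$ be the unit ball. Since $\operatorname{area}(\mathbb S^d)\ge2\operatorname{vol}(\mathbb B^d)$, formula (5) yields
$$\operatorname{vol}(M)/\operatorname{vol}(\mathbb B^d)\ge(\pi e)^{-d}/(2d).$$
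Urysohn's inequality (Schneider, 2014) states that the mean of $H_M$ over the unit sphere is at least the $d$th root of this ratio. Moreover, $H_M$ is 2-Lipschitz, so given $M$ the variable $H_M(x')$ has variance at most $4$. Therefore
$$H_M(\pm x')/\sqrt d\ge1/(\pi e)-o_P(1),$$
and (1) completes the proof. ■

## 7. Refuting Consistent Hypotheses

We now construct a strategy that improves on CSS. We first give the test and prove its validity, and then show that it removes the extreme parts of the version space.

### 7.1 A Distribution-free Test

Two i.i.d. vectors cannot have a negative expected inner product. The following lemma turns this into a tail bound whose conditions can all be checked on the sample.

**Lemma 10 (cancellation inequality)** *Let $\phi_1,\dots,\phi_m$, $m\ge2$, be i.i.d. vectors in $\mathbb R^n$ with an arbitrary law. For all $\tau,L>0$,*
$$\Pr\Big\{\Big\|\sum_i\phi_i\phi_i^T\Big\|\le L\ \text{ and }\ \sum_{i\ne j}\phi_i\cdot\phi_j\le-\tau\Big\}\le\exp\Big(-\frac{\tau^2}{32nL^2}\Big).$$

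**Proof** Let $p>0$ be the probability of the event, and let $(Y_1,\dots,Y_m)$ have the law of the vectors conditioned on it. This sequence is bounded and exchangeable. Its relative entropy with respect to the original product law is $\ln(1/p)$. Put $k=\lfloor m/2\rfloor$. With $I$ denoting mutual information, the chain rule and exchangeability give
$$\ln(1/p)\ge\sum_jI(Y_j;Y_1,\dots,Y_{j-1})\ge(m-k)\,I(Y_{k+1};Y_1,\dots,Y_k).$$

Let $\nu$ be the law of $Y_{k+1}$ and $\nu'$ its conditional law given $Y_1,\dots,Y_k$. Call their means $\mu$ and $\mu'$. By exchangeability of the last $m-k$ vectors, both laws have second moment matrix of norm at most $L/(m-k)$. For a unit vector $v$, Cauchy–Schwarz gives
$$|v\cdot(\mu'-\mu)|^2\le2\int(v\cdot y)^2\,d(\nu+\nu')\cdot\int\big(\sqrt{d\nu'}-\sqrt{d\nu}\big)^2\le\frac{4L}{m-k}\,D(\nu'\|\nu).$$
Taking the supremum over $v$ and then expectations,
$$\mathbf E\|\mu'-\mu\|^2\le4L\ln(1/p)/(m-k)^2.$$

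Let $\bar Y$ be the average of $Y_1,\dots,Y_k$. Then
$$-\frac{\tau}{m(m-1)}\ge\mathbf E[Y_1\cdot Y_2]=\mathbf E[\bar Y\cdot\mu']=\|\mu\|^2+\mathbf E[\bar Y\cdot(\mu'-\mu)].$$
Since $\mathbf E[Y_1\cdot Y_2]<0$ and $\sum_i\|Y_i\|^2\le nL$, we have $\mathbf E\|\bar Y\|^2\le nL/(mk)$. Another application of Cauchy–Schwarz gives
$$\frac{\tau^2}{m^2(m-1)^2}\le\frac{4nL^2\ln(1/p)}{mk(m-k)^2}.$$
Finally, $mk(m-k)^2\ge m^2(m-1)^2/8$. ■

The next lemma, proved in the appendix, fixes a constant used in the test. Let $I(u)=\{i:s_i(u)\le3\}$, and let $Z_I$ be the matrix with rows $z_i$, $i\in I$.

**Lemma 11 (examples near the boundary)** *There is an absolute constant $C_0$ such that w.h.p., for all $u\in K$, each of $|I(u)|$, $\|Z_{I(u)}\|^2$ and $\sum_{i\in I(u)}t_i^2$ is at most $C_0d$.*

Let $\psi:[0,\infty)\to\mathbb R$ be continuous, linear on $[0,1]$ and on $[1,2]$, and zero on $[2,\infty)$, with
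$$\psi(0)=1,\qquad\int_0^\infty\psi(s)e^{-s^2/2}\,ds=-\sqrt{\pi/8}.\tag{6}$$
These conditions determine $\psi(1)\approx-1.80$. Thus $|\psi|\le2$ and $\psi$ is 3-Lipschitz.

**Definition 12 (refuting selective strategy (RSS))** *For $w$ in the version space, put $\phi_i=\psi(w\cdot z_i/\varepsilon)\,z_i$, where $\varepsilon=\pi d/m$. Call $w$ refuted if*
$$\Big\|\sum_i\phi_i\phi_i^T\Big\|\le4C_0d\qquad\text{and}\qquad\sum_{i\ne j}\phi_i\cdot\phi_j\le-\frac{d^2}4.$$
*RSS accepts the points on which the unrefuted members of the version space are unanimous, and gives them that label. If all members are refuted, it acts as CSS.*

**Theorem 13 (coverage beyond CSS)** *There are absolute constants $c_0,\eta>0$ such that:*

*(i) For all $d\ge1$ and $m\ge2$, RSS is $e^{-c_0d}$-perfect, and it accepts every point that CSS accepts.*

*(ii) In the Gaussian regime, for every target, RSS has coverage at least $C(1/\sqrt3-\eta)-o_P(1)$.*

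**Proof of (i)** The target does not depend on the sample, so for $w=w^*$ the vectors $\phi_i$ are i.i.d. under any distribution. By Lemma 10, $w^*$ is refuted with probability at most
$$\exp\Big(-\frac{d^2}{2^{13}C_0^2(d+1)}\Big)\le e^{-c_0d},\qquad c_0=2^{-14}C_0^{-2}.$$
If it is not refuted, every accepted point receives its true label. Removing hypotheses can only enlarge the set on which they agree. ■

### 7.2 Cancellation at an Extreme Hypothesis

Suppose $K$ is bounded. By general position, almost surely $u_1$ has a unique maximizer $u^*$ on $K$, and the set $B$ of constraints tight at $u^*$ has exactly $d$ elements. Linear programming duality gives $\lambda^*\ge0$, with support $B$, such that
$$G^T\lambda^*=e_1,\qquad\lambda^*\cdot t=u_1^*.$$
By Lemma 5, $u_1^*\to1/\sqrt3$ and $\|u^*\|\to1$. The appendix proves the corresponding statement for the multipliers.

**Lemma 14 (multipliers)** *We have $d\|\lambda^*\|^2\to2$ and $\sum_i\lambda_i^*\ge\sqrt{3\pi/8}-o_P(1)$.*

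Let $\Pi$ be the orthogonal projection onto $(u^*)^\perp$. A sum of $d$ independent standard Gaussian vectors in this space has squared norm about $d^2$. The sum of the tight examples is shorter.

**Lemma 15 (tight examples cancel)**
$$\Big\|\Pi\sum_{i\in B}\xi_i\Big\|^2\le\Big(1-\frac\pi8+o_P(1)\Big)d^2.$$

**Proof** Fix a $d$-set $B$, let $A$ be the corresponding square submatrix of $G$, and condition on $t_B$. Define $u=A^{-1}t_B$ and $\lambda=A^{-T}e_1$. Then $\lambda\cdot t_B=u_1$, which is almost surely nonzero. Up to a null set, $B$ is the optimal tight set exactly when
$$\lambda>0\quad\text{and}\quad s_i(u)>0\ \text{ for all }i\notin B.\tag{7}$$
This event involves $A$ only through $(u,\lambda)$. It therefore suffices to study the law of a standard Gaussian matrix $A$ given $(u,\lambda)$.

*The conditional law.* The inverse $A^{-1}$ has density proportional to $|\det A|^{2d}e^{-\|A\|_F^2/2}$. Since $(u,\lambda)$ is a linear function of $A^{-1}$, conditioning restricts this density to an affine subspace.

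The matrices with $Au=t_B$ and $A^T\lambda=e_1$ are parametrized affinely by their restrictions $M:e_1^\perp\to\lambda^\perp$. Their inverses are parametrized affinely by $M^{-1}$, and $|\det A|$ is a constant multiple of $|\det M|$. The map $M\mapsto M^{-1}$ has Jacobian $|\det M|^{-2(d-1)}$.

Consequently, the conditional law of $A$ has density proportional to $(\det M)^2$ with respect to the standard Gaussian measure $\nu$ on $\{Au=t_B,\ A^T\lambda=e_1\}$. Under $\nu$,
$$A=\frac{t_Bu^T}{\|u\|^2}+\frac{\lambda(\Pi e_1)^T}{\|\lambda\|^2}+\Gamma,\tag{8}$$
where $\Pi$ projects onto $u^\perp$ and $\Gamma$ is a standard Gaussian map from $u^\perp$ to $\lambda^\perp$.

*Removing the determinant.* Take an orthonormal basis of $e_1^\perp$ whose first vector $v$ lies in $\operatorname{span}(u,e_1)$. Under $\nu$, the last $d-2$ columns of $M$ are independent standard Gaussian vectors in $\lambda^\perp$, independent also of $Av$. Gram–Schmidt orthogonalization gives
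$$|\det M|=\|Av\|\,\chi_{d-2}\cdots\chi_1$$
with independent factors. We have $\mathbf E\chi_k^4/(\mathbf E\chi_k^2)^2=(k+2)/k$, and the analogous ratio for the norm of any Gaussian vector is at most $3$. Hence
$$\mathbf E_\nu(\det M)^4\le2d^2\big(\mathbf E_\nu(\det M)^2\big)^2.$$
By Cauchy–Schwarz, an event $E$ has conditional probability at most $2d\sqrt{\nu(E)}$.

*The sum of the rows.* By (8), under $\nu$ the vector $\Pi A^T\mathbf 1$ is Gaussian with mean $(\mathbf 1\cdot\lambda)\Pi e_1/\|\lambda\|^2$ and covariance $\big(d-(\mathbf 1\cdot\lambda)^2/\|\lambda\|^2\big)\Pi$. Its mean squared norm is at most
$$D=d^2-\frac{(\mathbf 1\cdot\lambda)^2}{\|\lambda\|^2}\Big(d-\frac{\|\Pi e_1\|^2}{\|\lambda\|^2}\Big).$$
By Gaussian concentration, its norm exceeds $\sqrt D+d^{3/4}$ with $\nu$-probability at most $e^{-\sqrt d/2}$. The conditional probability is thus at most $2de^{-\sqrt d/4}$, uniformly in the conditioning.

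At the optimum, $\|\Pi e_1\|^2\to2/3$. Lemma 14 now gives
$$D/d^2\le1-\frac{3\pi}{16}\cdot\frac23+o_P(1)=1-\frac\pi8+o_P(1).\qquad■$$

The component along $u^*$, which Lemma 15 leaves out, will turn out to have squared length about $\pi d^2/8$. It would conceal the deficit. Condition (6) is chosen so that the nearby examples outside $B$ cancel this component.

For a weight vector $b$, put $Q(b)=\sum_{i\ne j}b_ib_j\,z_i\cdot z_j$.

**Lemma 16 (the statistic at the optimum)** *If $b_i^*=\psi(s_i(u^*))$, then $Q(b^*)\le(-\pi/8+o_P(1))\,d^2$.*

**Proof** Put $r=\|u^*\|$ and $h_i=\xi_i\cdot u^*/r$. Condition on $B$ and the examples in $B$. By (7), the other pairs $(t_i,\xi_i)$ are i.i.d. from their original law conditioned on $t_i>rh_i$. For $r\le2$, this condition has probability $1-O(d/m)$. Their projections $\Pi\xi_i$ remain standard Gaussian and independent of $(t_i,h_i)$. We estimate the three orthogonal components of $\sum_ib_i^*z_i$.

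*Along $u^*$.* The mean and variance calculation behind (2) applies conditionally, and $r\to1$. Substituting $s=t-rh$ gives
$$\frac1d\sum_{i\notin B}b_i^*h_i\to\sqrt{2\pi}\int_0^\infty\psi(s)\,\mathbf E[N\,\mathbb I(N>-s)]\,ds=-\sqrt{\pi/8}$$
by (6).

For $i\in B$ we have $b_i^*=1$ and $h_i=t_i/r$. Apply (2) to $F=t\,\mathbb I(t\le T)$, and subtract its conditional version for the indices outside $B$. This gives
$$\frac1d\sum_{i\in B}t_i\,\mathbb I(t_i\le T)\to\sqrt{2\pi}\int_0^Tt\Pr(N>t)\,dt.$$
By Lemma 11, the omitted terms contribute at most $C_0/T$ w.h.p. Letting $T\to\infty$ shows that $d^{-1}\sum_{i\in B}h_i\to\sqrt{\pi/8}$. Hence $\sum_ib_i^*h_i=o_P(d)$.

*Along the target.* This component is $\varepsilon\sum_ib_i^*t_i$, which is $o_P(d)$ by Lemma 11.

*The remaining component.* Let $\gamma=\sum_{i\notin B}(b_i^*)^2$, which is at most $4C_0d$ w.h.p. Given also all $(t_i,h_i)$, the sum $\sum_{i\notin B}b_i^*\Pi\xi_i$ is centered Gaussian with covariance $\gamma\Pi$. With Lemma 15, this yields
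$$\Big\|\sum_ib_i^*\Pi\xi_i\Big\|^2\le(1-\pi/8)d^2+\gamma d+o_P(d^2).$$

Since $m$ is polynomial in $d$, we have $\min_i\|z_i\|^2\ge(1-o_P(1))d$. Therefore
$$\sum_i(b_i^*)^2\|z_i\|^2\ge(d+\gamma)d-o_P(d^2).$$
Subtracting this from $\|\sum_ib_i^*z_i\|^2$ proves the lemma. ■

### 7.3 The Coverage of RSS

**Proof of Theorem 13(ii)** Set $\zeta=1/(480C_0^2)$ and take $\eta$ from Lemma 5(iii). We show that w.h.p. $w(u)$ meets both conditions for refutation, simultaneously for all $u\in K$ with $u_1\ge1/\sqrt3-\eta$. W.h.p. all such points satisfy $\|u-u^*\|\le\zeta$.

At $w(u)$ the test uses the weights
$$b_i=\psi\Big(s_i(u)\Big/\sqrt{1+\varepsilon^2\|u\|^2}\Big).$$
For large $d$ they vanish outside $I(u)$. By Lemma 11, $\|\sum_ib_i^2z_iz_i^T\|\le4C_0d$, which is the first condition.

Both $b$ and $b^*$ are supported on $I=I(u)\cup I(u^*)$, and both $|I|$ and $\|Z_I\|^2$ are at most $2C_0d$. On $I$ we have, uniformly,
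$$|b_i-b_i^*|\le3|\xi_i\cdot(u-u^*)|+o(1).$$
It follows that
$$\|b-b^*\|\le(3\zeta+o(1))\sqrt{2C_0d},\qquad\|b+b^*\|\le4\sqrt{2C_0d}.$$
On $I$, the matrix of $Q$ is $Z_IZ_I^T$ minus its diagonal. Both terms are positive semidefinite with norm at most $2C_0d$, so their difference has norm at most $2C_0d$. Thus
$$|Q(b)-Q(b^*)|\le(48C_0^2\zeta+o(1))\,d^2=(0.1+o(1))\,d^2.$$
Since $\pi/8-0.1>1/4$, Lemma 16 gives the second condition.

Let $M\subseteq K$ correspond to the unrefuted hypotheses. We have shown that w.h.p. $H_M(e_1)\le1/\sqrt3-\eta$, and by part (i), w.h.p. $0\in M$. The test depends only on inner products, so the law of $M$ is rotation invariant. For an independent test point, therefore,
$$\varepsilon H_M(\pm x')\le\frac\pi\alpha\Big(\frac1{\sqrt3}-\eta\Big)+o_P(1).$$
The coverage bound follows from (1). ■

## 8. Related Work

Learning without errors by abstaining goes back to Rivest and Sloan (1988). After El-Yaniv and Wiener (2010), the coverage of CSS was related to the disagreement coefficient, the version space compression set and the star number (El-Yaniv and Wiener, 2012; Wiener, Hanneke and El-Yaniv, 2015; Hanneke, 2016). Jiang (2026) determines worst-case rates for losses that interpolate between standard and error-free learning. Our question concerns coverage on a given distribution, subject to a zero-risk guarantee on all distributions. We know of no earlier strategy for linear classifiers that improves on CSS under such a guarantee.

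That order $d^{3/2}$ examples suffice for CSS is known. It follows from the $O(\sqrt d)$ disagreement coefficient (Hanneke, 2007) and the $O(d/m)$ error of consistent halfspaces (Long, 2003).

The work closest to Theorem 6 is in stochastic geometry, since CSS accepts the cone generated by the $z_i$ and its negative. Bárány, Hug, Reitzner and Schneider (2017) studied this cone in fixed dimension, and Kabluchko (2020) gave an exact formula for its expected solid angle. Kabluchko (2023) showed that the Poisson zero cell, which corresponds to letting $m\to\infty$ first, has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation. This agrees with $m(1-C(1/\sqrt3))$ for large $\alpha$. Theorem 6 gives the whole transition curve, in probability.

The constant $3/2$ in Lemma 5 appears in the replica analysis of the worst consistent perceptron (Engel and Van den Broeck, 1993). The use of Gaussian comparison for perceptron feasibility follows Stojnic (2013). Replica calculations put the maximum margin classifier at angle about $0.50\,\varepsilon$ from the target (Opper et al., 1990). This suggests that a margin rule calibrated to a known Gaussian also beats CSS, but such a calibration gives no distribution-free guarantee.

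Treating excessive regularity as evidence goes back at least to Fisher (1936). Vovk, Gammerman and Shafer (2005) discuss the gap between independence and exchangeability that our test exploits. The proof of Lemma 10 combines the conditioning device of Csiszár (1984) with a mutual information argument of the kind used for finite de Finetti theorems (Berta, Gavalakis and Kontoyiannis, 2024). The determinant weight in Lemma 15 is familiar from Kac–Rice calculations (Azaïs and Wschebor, 2009).

## 9. Concluding Remarks

For linear classifiers on Gaussian data, the optimality of CSS depends on the required confidence. It holds asymptotically when the failure probability is superexponentially small in the dimension, and it fails at $e^{-c_0d}$, even under a distribution-free guarantee.

Several questions remain. We have only located the best constant for $\delta$-perfect strategies between $1/(\pi e)$ and $1/\sqrt3-\eta$. The unrefuted hypotheses need not form a convex set, and we do not know an efficient implementation of RSS comparable to lazy CSS. Finally, the example in the introduction saves an unbounded factor in sample size. It would be interesting to know whether linear classifiers permit this under some other distribution.

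## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

I. Bárány, D. Hug, M. Reitzner, and R. Schneider. Random points in halfspheres. *Random Structures & Algorithms*, 50, 2017.

M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. In *ISIT*, 2024.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11:1605–1641, 2010.

R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *JMLR*, 13, 2012.

A. Engel and C. Van den Broeck. Systems that can learn from examples: replica calculation of uniform convergence bounds for perceptrons. *Physical Review Letters*, 71, 1993.

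R. A. Fisher. Has Mendel's work been rediscovered? *Annals of Science*, 1, 1936.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.

Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.

Z. Kabluchko. Expected f-vector of the Poisson zero polytope and random convex hulls in the half-sphere. *Mathematika*, 66, 2020.

Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. *Proceedings of the AMS*, 151, 2023.

P. M. Long. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Information Processing Letters*, 87, 2003.

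M. Opper, W. Kinzel, J. Kleinz, and R. Nehl. On the ability of the optimal perceptron to generalise. *Journal of Physics A*, 23, 1990.

R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

M. Stojnic. Another look at the Gardner problem. arXiv preprint, 2013.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *COLT*, 2015.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *JMLR*, 16, 2015.

## Appendix A.

**Proof of Lemma 11** The function $J(v)=\|(Gv+4\cdot\mathbf 1-t)_+\|$ is convex. For $\|v\|=6$, the quantity $\mathbf E[J(v)^2\mid t]$ does not depend on $v$. By (2), it is w.h.p. at most $C_1d$ for an absolute constant $C_1$. Since $J(v)$ is 6-Lipschitz in $G$, it exceeds its conditional mean by $12\sqrt d$ with probability at most $e^{-2d}$.

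The sphere of radius $6$ has a 3-net of at most $5^d$ points, whose convex hull contains the ball of radius $3$. By a union bound and convexity, w.h.p. $J\le C_2\sqrt d$ on that ball, with $C_2$ absolute.

W.h.p. every $u\in K$ has $\|u\|\le2$. For $i\in I(u)$, the $i$th entry of the vector defining $J(u)$ is at least $1$. For a unit vector $v$, the corresponding entry for $J(u\pm v)$ is at least $(\pm\xi_i\cdot v)_+$. Therefore
$$|I(u)|\le C_2^2d,\qquad\sum_{i\in I(u)}(\xi_i\cdot v)^2\le2C_2^2d.$$
On $I(u)$ we have $0\le t_i\le\xi_i\cdot u+3$, which bounds $\sum_{i\in I(u)}t_i^2$. The bound on $\|Z_{I(u)}\|$ then follows from $z_i=(\varepsilon t_i,-\xi_i)$. ■

**Proof of Lemma 14** Fix $\beta>0$. Write $\ell=\sqrt d\,\|\lambda\|$, and let
$$\Lambda=\Big\{\lambda\ge0:\ |\ell-\sqrt2|\ge\beta\ \text{ or }\ \mathbf 1\cdot\lambda\le\sqrt{3\pi/8}-\beta\Big\}.$$
Apply Theorem 4(a) to $-G^T$, minimizing over $\lambda\in\Lambda$ and maximizing over unit vectors $u$, with $F=u_1+\lambda\cdot t$. After changing the sign of $h$, the two values are
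$$X=\inf_{\lambda\in\Lambda}\big\{\|e_1-G^T\lambda\|+\lambda\cdot t\big\},\qquad Y=\inf_{\lambda\in\Lambda}\big\{\big\|e_1+\|\lambda\|q\big\|-\lambda\cdot(h-t)\big\}.$$
The comparison extends to the unbounded set $\Lambda$ by exhausting it with compact sets.

Let $\mu=(h-t)_+$, and let $\rho\in[0,1]$ be the cosine of the angle between $\lambda$ and $\mu$. By (3), the objective of $Y$ is, uniformly in $\lambda$, at least
$$\sqrt{1+\ell^2}-\sqrt{2/3}\,\rho\,\ell-(1+\ell)\,o_P(1).$$
The deterministic part grows linearly in $\ell$. Its unique minimum is $1/\sqrt3$, attained at $(\ell,\rho)=(\sqrt2,1)$.

Summing $\lambda$ over the support of $\mu$, and using Cauchy–Schwarz and (3), gives
$$\mathbf 1\cdot\lambda\ge\|\lambda\|\Big(\frac{\mathbf 1\cdot\mu}{\|\mu\|}-\sqrt{|\operatorname{supp}\mu|\,(2-2\rho)}\Big)=\ell\Big(\sqrt{3\pi/16}-\sqrt{2-2\rho}+o_P(1)\Big).$$
So w.h.p. every $\lambda\in\Lambda$ has $(\ell,\rho)$ outside a fixed neighborhood of $(\sqrt2,1)$. For some $\beta'>0$ it follows that $Y\ge1/\sqrt3+2\beta'$ w.h.p., and hence $X\ge1/\sqrt3+\beta'$ w.h.p.

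At $\lambda^*$, the objective of $X$ equals $u_1^*$, which tends to $1/\sqrt3$. Thus w.h.p. $\lambda^*\notin\Lambda$. Since $\beta$ was arbitrary, the lemma follows. ■
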